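\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Nc}{\mathcal N}
\newcommand{\Tc}{\mathcal T}
\newcommand{\ve}{\varepsilon}
\newcommand{\bk}{\bar\kappa}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\bf Unbounded Conservatism of Algorithmic Criteria for
Delay-Independent Stability of Nonlinear Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

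\begin{document}
\maketitle

\begin{abstract}
Small-gain theorems certify an interconnection for all delays at once, at the price of some conservatism. We show that no algorithm can keep this price bounded. The systems are $\dot x(t)=-x(t)+g(x(t-\theta))+u(t)$, with five scalar states, one constant delay and a globally Lipschitz map $g$. Fix any algorithmic criterion that is sufficient for global attractivity at all delays, and any factor $\bk\ge1$. Then there is a nonempty open set of maps $g$ in which the criterion accepts nothing, although each of them has the global stability and asymptotic gain properties with delay-independent linear gains, and keeps them when multiplied by any number in $[0,\bk]$. The same construction shows that the delay-independent gain margin of Hopfield networks of unrestricted size cannot be computed within any constant factor. For systems of the above form we also show that an iterated small-gain condition characterizes settling in time linear in the delay. When it fails, the worst-case halving time is at least quadratic.
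\end{abstract}

\section{Introduction}

The nonlinear small-gain theorem of Jiang, Teel and Praly \cite{JTP} deduces stability of a feedback loop from input-to-state stability (ISS) of its parts. It was related to Razumikhin's method in \cite{Teel} and extended to networks in \cite{DRW}. Tiwari, Wang and Jiang \cite{TWJ} proved a version for networks with delays: if the gains around every cycle compose to less than the identity, then the global stability (GS) and asymptotic gain (AG) properties pass from the subsystems to the network. The lengths of the interconnection delays enter neither the condition nor the resulting gains.

The condition is conservative. It is necessary in the sense that, when it fails, \emph{some} system with the given gains is unstable; see the survey \cite{JL}. One would like refinements that come close to the truth for the \emph{given} system. For linear systems, delay-independent stability has an exact characterization \cite{HIT}, and Bliman's hierarchy of matrix inequalities \cite{Bliman} is complete for its robust version. For exponentially ISS discrete-time networks, finite-step small-gain conditions are necessary as well as sufficient \cite{NGGRW}. For nonlinear delay systems there are many sufficient conditions, including sum-of-squares searches \cite{Peet} and spectral tests \cite{LW}. It is natural to hope for a hierarchy that eventually accepts every robustly stable system, or at least one that loses no more than a fixed factor in the loop gain.

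The purpose of this paper is to show that neither exists, already for five identical first-order lags coupled through a static nonlinearity and one constant delay. Every algorithmic criterion misses an open set of systems with arbitrarily large gain margin. The proof associates with each set of Wang tiles an open set of networks. If the tiles admit a periodic tiling, all these networks have nonconvergent solutions for all long delays. Otherwise all of them are stable for every delay, with any gain margin prescribed in advance.

Stability is known to be undecidable for saturated linear systems \cite{BBKT} and for polynomial differential equations \cite{Korda,SLL}. Those results concern the exact question, and do not by themselves exclude tests that succeed whenever there is a margin. On bounded finite-dimensional state spaces, robustness tends to restore decidability \cite{AB}, and error-tolerant simulations such as \cite{GCB} use unbounded states. Here the relevant states are bounded, and both answers persist under perturbations whose size does not depend on the delay.

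We use three ideas from elsewhere. Successive delay intervals are read as the rows of a planar pattern \cite{AGLM}. A defect triggers a state that spreads and erases the pattern, as in Kari's work on cellular automata \cite{Kari}. The third idea deals with an obstacle that is absent for difference equations. An autonomous differential equation has no external clock, and a perturbation can make its timing drift along an arbitrarily long delay line. We let an expanding coordinate release a sequence of timing corrections stored in the initial condition. This is in the spirit of the blenders of Bonatti and D\'{\i}az \cite{BD}, but we prove the required estimates directly and uniformly in the delay.

\medskip
\emph{Notations.} We write $|\cdot|$ for the Euclidean norm, $\norm{\cdot}$ for the essential supremum of a function over its domain, and $\Lip$ for the Lipschitz constant. We identify $\R^2$ with $\C$. The step function $S$ equals $0$ on $(-\infty,0]$, $3s^2-2s^3$ on $[0,1]$, and $1$ on $[1,\infty)$. A \emph{spline} is a $C^1$ piecewise polynomial function with finitely many pieces and rational data.

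\section{Preliminaries}

Let $\Lc_n$ be the space of globally Lipschitz maps $g:\R^n\to\R^n$ with $g(0)=0$, normed by $\Lip g$. Consider the network
\begin{equation}\label{sys}
\dot x(t)=-x(t)+g(x(t-\theta))+u(t),\qquad t\ge0,
\end{equation}
with a constant delay $\theta\ge0$, a continuous initial function $\xi$ on $[-\theta,0]$, and a measurable, essentially bounded input $u$. Solutions are unique and exist for all $t\geq 0$.

\begin{definition}
The map $g$ is \emph{delay-independently stable} (DIS) if there is a constant $\gamma$ such that, for all $\theta,\xi,u$,
\[
\text{(GS)}\quad \norm{x}\le\gamma\max\{\norm\xi,\norm u\},
\qquad
\text{(AG)}\quad \limsup_{t\to\infty}|x(t)|\le\gamma\norm u .
\]
It is \emph{attractive} if, for every $\theta\ge0$, all solutions with $u=0$ tend to zero. Its \emph{gain margin} is the supremum of those $\bk\geq 0$ for which $\kappa g$ is attractive for all $\kappa\in[0,\bk]$.
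\end{definition}

Every DIS map is attractive. For a linear map $g$, the gain margin is the reciprocal of the spectral radius.

An algorithm needs a finite description of $g$, and we allow two kinds. The class $\Sc$ consists of the maps in $\Lc_5$ whose graph is semialgebraic over $\mathbb Q$. It contains the piecewise affine and piecewise polynomial members of $\Lc_5$ with rational data. The class $\Hc$ consists of the maps
\begin{equation}\label{tanh}
x\mapsto U\bigl(\tanh(Vx+\mu)-\tanh\mu\bigr),
\end{equation}
where $U\in\mathbb Q^{5\times n}$, $V\in\mathbb Q^{n\times5}$ and $\mu\in\mathbb Q^n$ for some $n$, and $\tanh$ acts componentwise.

\begin{definition}
A \emph{criterion} is an algorithm that receives a description of a map in $\Sc\cup\Hc$ and accepts only attractive maps. It need not terminate on the maps that it does not accept.
\end{definition}

Any search through a countable family of mechanically checkable certificates is a criterion. The certificates may be gain functions, Razumikhin functions, Krasovskii functionals depending on $\theta$, or proofs in a sound, recursively axiomatized theory.

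For $g\in\Lc_5$ and $\delta>0$, let $\Nc(g,\delta)$ be the set of maps $g+q$, $q\in\Lc_5$, such that
\begin{equation}\label{nbhd}
\sup_{x\ne0}\frac{|q(x)|}{|x|}<\delta,
\qquad
\Lip\bigl(q|_{\{|x|\le1/\delta\}}\bigr)<\delta .
\end{equation}
This set is open in $\Lc_5$ and contains the open ball of radius $\delta$ about $g$. The following lemma is proved in Appendix A.

\begin{lemma}\label{l-approx}
Given a compactly supported $C^1$ map $g\in\Sc$ and a rational $\delta>0$, an algorithm can enumerate all descriptions of members of $\Sc\cup\Hc$ that lie in $\Nc(g,\delta)$. At least one member of $\Hc$ lies in $\Nc(g,\delta)$.
\end{lemma}

A \emph{tile set} $\Tc$ is a finite nonempty set of unit squares with colored edges. A \emph{tiling} assigns a tile to each point of $\Z^2$ so that adjacent edges have equal colors. It is \emph{periodic} if it has both a horizontal and a vertical period. We use two classical facts. No algorithm decides whether a tile set has a periodic tiling \cite{GK}. Some tile sets have tilings but no periodic one \cite{Berger}.

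\section{A Conservatism Theorem for Time-Delay Networks}

\begin{theorem}\label{t-main}
For every criterion and every integer $\bk\ge1$ there is an open set $\Nc\subset\Lc_5$, containing members of both $\Sc$ and $\Hc$, such that:
\begin{itemize}
\item $\kappa\tilde g$ is DIS for all $\tilde g\in\Nc$ and $\kappa\in[0,\bk]$, with one constant $\gamma$; and
\item the criterion accepts no member of $\Nc$.
\end{itemize}
\end{theorem}

Thus the maps accepted by a criterion are not even dense in the interior of the set of DIS maps with gain margin at least $\bk$. The theorem rests on the following construction.

\begin{theorem}\label{t-tiles}
Given a tile set $\Tc$ and an integer $\bk\ge1$, one can compute a compactly supported $C^1$ map $g\in\Sc$, vanishing near the origin, and a rational $\delta>0$, such that the following hold for every $\tilde g\in\Nc(g,\delta)$.
\begin{itemize}
\item[(a)] If $\Tc$ has no periodic tiling, then $\kappa\tilde g$ is DIS for all $\kappa\in[0,\bk]$, with $\gamma$ independent of $\kappa$ and $\tilde g$.
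\item[(b)] If $\Tc$ has a periodic tiling, then for all sufficiently large $\theta$ the equation $\dot x(t)=-x(t)+\tilde g(x(t-\theta))$ has a solution with $|x(t)|\ge1/2$ for all $t\ge0$.
\item[(c)] If $\Tc$ has a tiling, then for every integer $r\ge1$ and all sufficiently large $\theta$ this equation has a solution with $\norm\xi\le1/\delta$ and $|x(t)|\ge1/2$ on $[0,r\theta]$.
\end{itemize}
\end{theorem}

Both theorems are proved in Section~\ref{s-proof}.

\subsection{An Example: Hopfield Networks}

Consider the delayed Hopfield network \cite{MW}, written about an equilibrium:
\begin{equation}\label{hop}
\dot\chi(t)=-\chi(t)+\kappa W\bigl(\tanh(\chi(t-\theta)+\mu)-\tanh\mu\bigr).
\end{equation}
Here $W$ and $\mu$ are rational, and the number of neurons is unrestricted.

\begin{corollary}
Fix an integer $\bk\ge1$. No algorithm distinguishes the following two cases, even when it is promised that one of them holds and that $W$ has rank at most five:
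\begin{itemize}
\item all solutions of \eqref{hop} tend to zero, for all $\theta\ge0$ and all $\kappa\in[0,\bk]$;
\item for $\kappa=1$ and each sufficiently large $\theta$, some solution does not tend to zero.
\end{itemize}
In particular, the gain margin of these networks cannot be computed within any constant factor.
\end{corollary}

\begin{proof}
Given $\Tc$, use Theorem~\ref{t-tiles} and Lemma~\ref{l-approx} to find $\tilde g\in\Nc(g,\delta)$ of the form \eqref{tanh}. Put $W=VU$.

Suppose that $\Tc$ has no periodic tiling and that $\chi$ solves \eqref{hop} with $\kappa\in[0,\bk]$. Define $x$ by $x(0)=0$ and
\[
\dot x(t)=-x(t)+\kappa U\bigl(\tanh(\chi(t-\theta)+\mu)-\tanh\mu\bigr).
\]
Then $\chi(t)-Vx(t)=e^{-t}\chi(0)$. So for $t\ge\theta$ the function $x$ solves \eqref{sys} with the map $\kappa\tilde g$ and an input tending to zero. Applying (AG) from later and later initial times gives $x\to0$, and hence $\chi\to0$.

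If $\Tc$ has a periodic tiling, take $x$ from Theorem~\ref{t-tiles}(b). Then $\chi=Vx$ solves \eqref{hop} with $\kappa=1$, and $\chi\to0$ would force $x\to0$. An algorithm distinguishing the two cases would therefore decide periodic tileability.
\end{proof}

\section{Tilings in a Delay Line}\label{s-proof}

Write $x=(z,y,v,w)\in\C\times\R^3$. The coordinate $z$ will be a clock, $y$ will carry the tiles, $v$ will measure the gain $\kappa$, and $w$ will act as a fuse. Throughout this section, $C$ and the constants in $O(\cdot)$ can be computed from objects already fixed, and never depend on $\theta$. Each smallness requirement on a parameter of $g$, or on $\delta$, is an inequality involving such constants, so it can be met effectively.

\subsection{From Tilings to Words}

Let $A=\{1,\dots,m\}$, $R\subset A^3$ and $N\geq 1$. An \emph{$N$-word} is a finite or infinite sequence $a_0,a_1,\dots$ in $A$ such that $(a_k,a_{k+N-1},a_{k+N})\in R$ whenever these letters are defined.

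\begin{lemma}\label{l-words}
From $\Tc$ one can compute $A$ and $R$ with the following properties.
\begin{itemize}
\item[(i)] If there is an infinite $N$-word for some $N$, then $\Tc$ has a periodic tiling.
\item[(ii)] If $\Tc$ has a periodic tiling, there are infinite $N$-words for all large $N$.
\item[(iii)] If $\Tc$ has a tiling and $r\geq 1$, there are $N$-words of length $rN$ for all large $N$.
\end{itemize}
\end{lemma}

\begin{proof}
The letters are the pairs $(t,c)$ of a tile and a color, and two separators $\#_1,\#_2$. The \emph{horizontal} pairs are:
\begin{itemize}
\item $((t,c),(t',c))$, if the east color of $t$ is the west color of $t'$;
\item $((t,c),\#_1)$, if the east color of $t$ is $c$;
\item $(\#_1,\#_2)$;
\item $(\#_i,(t,c))$, if the west color of $t$ is $c$.
\end{itemize}
The \emph{vertical} pairs are the $(\#_i,\#_i)$, and the $((t,c),(t',c'))$ for which the north color of $t$ is the south color of $t'$. Let $(a,a',a'')\in R$ when $(a',a'')$ is horizontal and $(a,a'')$ is vertical.

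(i) In an infinite $N$-word some block of $N$ letters recurs. Hence there is a periodic sequence $(a_k)_{k\in\Z}$ obeying the rule. If it has no separator, place the tile of $a_{i+Nj}$ at $(i,j)$. Otherwise it has a nonempty run $a_k,\dots,a_{k+p-1}$ of tile letters between two separators. Every translate of these positions by $Nj$ is again such a run, and in each run the west color of the first tile equals the east color of the last. Stack the runs and repeat them horizontally. In both cases we obtain a periodic tiling.

(ii), (iii) Suppose that rows $0\le j<r$, where $r\le\infty$, are tiled with horizontal period $p$. In (ii) this holds with $r=\infty$. In (iii) it can be arranged for each finite $r$, because some column of height $r$ recurs. Encode one period of row $j$ as a block of letters, with $c$ equal to the west color of its first tile. Every large $N$ equals $n_1(p+1)+n_2(p+2)$ with integers $n_1,n_2\geq 0$. For each row in turn, write $n_1$ copies of its block, each followed by $\#_1$, and then $n_2$ copies, each followed by $\#_1\#_2$. The result is an $N$-word.
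\end{proof}

\subsection{A Clock and a Data Channel}

Put
\[
\omega=\sqrt3,\qquad M=603,\qquad \tau=\frac{2\pi}{M\omega}<\frac1{100},\qquad \lambda=e^{-\tau}.
\]
The number $\lambda$ is a value of $(-1)^{2i/(M\sqrt3)}$, so it is irrational by the Gelfond--Schneider theorem. The $m^2$ numbers $a''-\lambda a'$, with $a',a''\in A$, are therefore distinct. Find a rational $\Delta\in(0,1/100)$ such that they are more than $100\Delta$ apart.

A \emph{symbol} is a tuple $\sigma=(a,a',a'',\zeta)\in A^3\times\{\pm1\pm i\}$. Choose rationals $\ell>0$ and $y_\sigma$, and put $I^j_\sigma=[y_\sigma-j\ell,y_\sigma+j\ell]$. We require that the intervals $I^3_\sigma$ be pairwise disjoint, that $I^3_\sigma\subset[a-\Delta,a+\Delta]$, and that $\Lambda:=10\Delta/\ell\ge100$. Choose rationals $\psi_\sigma$ with $|\psi_\sigma-(a''-\lambda a')|\le\Delta$. Choose splines $\psi:\R\to\R$ and $c:\R\to\C$, vanishing outside $[1/2,m+1]$, such that
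\begin{equation}\label{psi}
\psi(y)=\psi_\sigma+\Lambda(y-y_\sigma),\qquad c(y)=\zeta\qquad\text{for }y\in I^3_\sigma .
\end{equation}
Let $D^j$ be the union of those $I^j_\sigma$ for which $(a,a',a'')\in R$.

Next fix a rational $\eta\in(0,\tau/10)$ with
\begin{equation}\label{eta}
10\eta\bigl(1+\norm\psi+(m+2)\Lip\psi\bigr)\le\Delta .
\end{equation}
Since $\Lip\psi\ge\Lambda$, this gives $2(m+2)\eta\le\ell$. It also gives the following estimate. If $f\ge0$, $|\int f-1|\le4\eta$, and $|y(s)-Y|\le2(m+2)\eta$ on the support of $f$, then
\begin{equation}\label{avg}
\Bigl|\int f(s)\psi(y(s))\,ds-\psi(Y)\Bigr|\le\Delta/2 .
\end{equation}

Define
\[
b(z)=b_0\,S\Bigl(\frac{\re z^M-b_1}{1-b_1}\Bigr),\qquad \beta(s)=b(e^{i\omega s}).
\]
Then $b(\bar z)=b(z)$, and $\beta$ has period $\tau$. Choose the rational $b_1<1$ so that $\beta$ vanishes at distance $\eta/2$ or more from $\tau\Z$. Then choose the rational $b_0$ so that
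\begin{equation}\label{mass}
\Bigl|e^{-\tau/2}\int_{-\eta}^{\eta}\beta(s)\,ds-1\Bigr|\le\eta .
\end{equation}
In particular $\beta(0)=\max\beta>2$. Finally, for $\rho\in(0,1]$ let
\[
h(z,y)=\bigl(2z+\rho\,b(z)c(y),\ b(z)\psi(y)\bigr).
\]

The first proposition reads a word from a trajectory. The second writes a word into a trajectory of any slightly perturbed equation.

\begin{proposition}\label{p-read}
One can compute a rational $\ve\in(0,1/100)$ with the following property. Let $\theta\ge0$, and let $z,y$ be locally absolutely continuous. Suppose that for all large $t$ (almost all, where derivatives occur)
\begin{gather*}
|\dot z(t)+z(t)-2z(t-\theta)|\le\ve,\qquad \bigl||z(t)|^2-1\bigr|\le\ve,\\
|\dot y(t)+y(t)-b(z(t-\theta))\psi(y(t-\theta))|\le\ve,\qquad
b(z(t))\ge1\ \Rightarrow\ y(t)\in D^3 .
\end{gather*}
Then there is an infinite $N$-word for some $N\ge1$.
\end{proposition}

Fix an integer $R_1\ge m+8+2\norm\psi$.

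\begin{proposition}\label{p-write}
One can compute $\rho_0\in(0,1/100)$, and for each rational $\rho\in(0,\rho_0]$ a rational $\delta_1\in(0,\rho/2]$, with the following property. To all sufficiently large $\theta$ there correspond integers $N=N(\theta)\to\infty$ such that the following holds. Let $q:\R^5\to\R^5$ satisfy $\norm q\le\delta_1$ and $\Lip q\le\delta_1$, and suppose that there is an $N$-word of length $(r+2)N$, where $1\le r\le\infty$. Then
\begin{equation}\label{core}
\dot x(t)=-x(t)+\bigl(h(z(t-\theta),y(t-\theta)),1,1\bigr)+q(x(t-\theta))
\end{equation}
has a solution such that
\[
|x|\le R_1,\qquad \bigl||z|-1\bigr|\le5\rho,\qquad |v-1|\le\rho,\qquad |w-1|\le\rho
\]
on $[-\theta,\infty)$, and $y(t)\in D^2$ whenever $-\theta\le t\le(r-1)\theta$ and $b(z(t))\ne0$.
\end{proposition}

\subsection{Proof of Proposition \ref{p-read}}

All times below are large. The function $Q(t)=2z(t-\theta)/z(t)$ has Lipschitz constant $O(1)$, and
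\[
|Q|=2+O(\ve),\qquad \dot z/z=-1+Q+O(\ve).
\]
Integrate the real part of the second relation over $[t,t+\sqrt\ve]$. Since $\log|z|=O(\ve)$, we get $\re Q(t)=1+O(\sqrt\ve)$. Hence $\im Q=\pm\sqrt3+O(\sqrt\ve)$, with a constant sign by continuity. Conjugating $z$ preserves the hypotheses, so we may take the sign to be positive.

Write $z=|z|e^{i\omega s(t)}$ with $s$ continuous. Then $\dot s=1+O(\sqrt\ve)$. Since $\arg Q=\pi/3+O(\sqrt\ve)$, there is a fixed integer $N_0$ with
\[
s(t)-s(t-\theta)=\frac{2\pi N_0-\pi/3}{\omega}+O(\sqrt\ve)=\vartheta+O(\sqrt\ve),
\]
where $N=MN_0-100$ and $\vartheta=(N-\frac12)\tau$. The left side is nonnegative, so $N_0\ge1$ and $N\ge1$.

The function $y$ is eventually bounded and Lipschitz, with computable constants. Define $\bar y$ by $\bar y(s(t))=y(t)$. Changing variables, we obtain for small $\ve$
\begin{equation}\label{ybar}
\bigl|\bar y'(s)+\bar y(s)-\beta(s-\vartheta)\psi(\bar y(s-\vartheta))\bigr|\le C\sqrt\ve\le\eta .
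\end{equation}
When $s(t)=k\tau$ we have $b(z(t))=\beta(0)+O(\ve)\ge1$. So $Y_k:=\bar y(k\tau)$ lies in $I^3_{\sigma_k}$ for a symbol $\sigma_k=(a_k,a_k',a_k'',\zeta_k)$ whose triple belongs to $R$.

For $|s-k\tau|\le\eta$ we have $\beta(s-\vartheta)=0$, so \eqref{ybar} gives $|\bar y(s)-Y_k|\le2(m+2)\eta$. Variation of constants on $[(k+N-1)\tau,(k+N)\tau]$ gives
\[
\Bigl|Y_{k+N}-\lambda Y_{k+N-1}-\int_{-\eta}^{\eta}e^{s-\tau/2}\beta(s)\psi(\bar y(k\tau+s))\,ds\Bigr|\le\eta .
\]
By \eqref{eta}--\eqref{mass}, it follows that $|Y_{k+N}-\lambda Y_{k+N-1}-\psi(Y_k)|\le\Delta$. Also $|Y_k-a_k|\le\Delta$ for all large $k$, and $|\psi(Y_k)-(a_k''-\lambda a_k')|\le31\Delta$ by \eqref{psi}. Therefore
\[
\bigl|(a_{k+N}-\lambda a_{k+N-1})-(a_k''-\lambda a_k')\bigr|\le34\Delta .
\]
By the choice of $\Delta$, we have $(a_{k+N-1},a_{k+N})=(a_k',a_k'')$. A tail of $(a_k)$ is thus an infinite $N$-word. \qed

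\subsection{Proof of Proposition \ref{p-write}}

We first construct a trajectory of a modified equation for each sequence of signs $\zeta_k$. We then choose the signs so that the modification is never active.

\medskip\noindent
\emph{Step 1: the reference clock.}
For large $\theta$ choose an integer $N_0$ such that $\omega'=(2\pi N_0-\pi/3)/\theta$ satisfies $|\omega'-\omega|\le\pi/\theta$. Put
\[
N=MN_0-100,\qquad \tau'=\frac{2\pi}{M\omega'},\qquad t_k=k\tau',\qquad z^*(t)=e^{i\omega't}.
\]
Then $\theta=(N-\frac12)\tau'$ and $2z^*(t-\theta)=(1+i\omega)z^*(t)$. We may assume $\theta\ge1$ and $4\eta<\tau'<1/100$. Let $J_k=[t_k-\eta,t_k+\eta]$. The interval $J_k+\theta$ lies midway between $J_{k+N-1}$ and $J_{k+N}$ and meets neither. Denote its left endpoint by $s_k=t_k-\eta+\theta$.

For any function $z$, let $\hat z(t)$ be the projection of $z(t)$ onto the closed disc of radius $10\rho$ about $z^*(t)$. This projection is $1$-Lipschitz. Put $f_k(t)=e^{t-t_k+\eta-\tau'/2}$. For small $\rho_0$ and large $\theta$, the function $b(\hat z(t))$ vanishes outside the intervals $J_k$. Moreover, $b(\hat z(t_k+s))=\beta(s)+O(\rho+1/\theta)$ for $|s|\le\eta$. So by \eqref{mass} we may assume that, for every $z$ and $k$,
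\begin{equation}\label{Bk}
B_k:=\int_{J_k}b(\hat z)\,dt\in[0.9,1.1],\qquad
\Bigl|\int_{J_k}f_k\,b(\hat z)\,dt-1\Bigr|\le4\eta .
\end{equation}
We also require $2\rho_0\Lip(b|_{\{|z|\le2\}})\le1$.

\medskip\noindent
\emph{Step 2: trajectories with resets.}
If the given word is finite, extend it arbitrarily to a sequence $(a_k)_{k\ge0}$ in $A$. For a sequence $\zeta=(\zeta_k)_{k\ge0}$ in $\{\pm1\pm i\}$, put
\[
\sigma_k=(a_k,a_{k+N-1},a_{k+N},\zeta_k),\qquad \mathcal Y_\zeta=\prod_{k\ge0}I^1_{\sigma_k}.
\]
Given $Y\in\mathcal Y_\zeta$, define $x$ as follows. For $t<-\eta$ let $x=(z^*,0,1,1)$. From $t=-\eta$ on, solve \eqref{core} by the method of steps, with two changes: replace $z$ by $\hat z$ in the argument of $h$, and reset $y$ to $Y_k$ at time $t_k-\eta$ for each $k\ge0$.

Clearly $|v-1|,|w-1|\le\delta_1$. On $J_k$ we have $|\dot y+y|\le\delta_1$, so
\begin{equation}\label{window}
|y(t)-Y_k|\le2(m+2)\eta\le\ell,\qquad y(t)\in I^2_{\sigma_k}\qquad(t\in J_k,\ k\ge0).
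\end{equation}
Between consecutive resets there is exactly one interval of the form $J_k+\theta$. Hence $|y|\le m+2+2\norm\psi$ at all times.

Let $Y^-_{k+N}$ be the value of $y$ just before reset number $k+N$, and let $q_y$ be the $y$-component of $q$. For $k\geq 0$,
\begin{equation}\label{minus}
Y^-_{k+N}=e^{-\tau'}Y_{k+N-1}+\int_{J_k}f_k\,b(\hat z)\psi(y)\,dt
+\int_{t_k-\eta-\tau'/2}^{t_k-\eta+\tau'/2}f_k\,q_y(x)\,dt .
\end{equation}
By \eqref{avg}, \eqref{Bk} and \eqref{window}, we have $|Y^-_{k+N}-\lambda Y_{k+N-1}-\psi(Y_k)|\le\Delta$ if $\delta_1$ is small and $\theta$ is large. Define
\[
\Phi_\zeta(Y)_k=Y_k+\frac{Y_{k+N}-Y^-_{k+N}}{\Lambda}.
\]
By \eqref{psi},
\[
\Lambda\,|\Phi_\zeta(Y)_k-y_{\sigma_k}|\le|Y_{k+N}-\lambda Y_{k+N-1}-\psi_{\sigma_k}|+\Delta\le4\Delta<\Lambda\ell .
\]
So $\Phi_\zeta$ maps $\mathcal Y_\zeta$ into itself. At a fixed point, the resets with index at least $N$ produce no jump.

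\medskip\noindent
\emph{Step 3: a weighted estimate.}
Let $E(t)=4^{t/\theta}$. Take two sets of data $(\zeta,Y)$ and $(\tilde\zeta,\tilde Y)$ with $\zeta_k=\tilde\zeta_k$ for $k<j$, where $0\le j\le\infty$. Put
\[
d_Y=\sup_{k\ge0}\frac{|Y_k-\tilde Y_k|}{E(t_k)} .
\]
We claim that, for small $\delta_1$ and with $s_\infty=\infty$,
\begin{align}
|z(t)-\tilde z(t)|&\le C\delta_1d_YE(t)&&(t\le s_j),\label{est1}\\
|\Phi_\zeta(Y)_k-\Phi_{\tilde\zeta}(\tilde Y)_k|&\le\tfrac12d_YE(t_k)&&(k<j).\label{est2}
\end{align}

Fix a finite $T\le s_j$. Let $d_z=\sup_{t\le T}|z(t)-\tilde z(t)|/E(t)$, define $d_y,d_v,d_w$ likewise, and let $\Sigma$ be the sum of these four finite numbers. On each $J_k$ with $k<j$ we have $c(y)=c(\tilde y)$, of modulus at most $\sqrt2$. Since $E(t-\theta)=E(t)/4$, variation of constants gives
\[
d_z\le\tfrac14(3d_z+\delta_1\Sigma),\qquad d_v,d_w\le\delta_1\Sigma .
\]
In particular $d_z\le\delta_1\Sigma$. For $t\in J_k$ with $k\geq0$ and $t\le T$,
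\begin{equation}\label{dy}
y(t)-\tilde y(t)=e^{-(t-t_k+\eta)}(Y_k-\tilde Y_k)+O(\delta_1\Sigma)E(t).
\end{equation}
Before the next reset, the only further forcing other than $q_y$ is the term $b(\hat z)\psi(y)$, evaluated on one earlier interval $J_{k'}$. By \eqref{dy}, its values on the two trajectories differ by $O(d_z+d_Y+\delta_1\Sigma)E(t)$. Thus $d_y\le C(d_Y+\delta_1\Sigma)$. For small $\delta_1$ we conclude that $\Sigma\le Cd_Y$, which proves \eqref{est1}.

For $k<j$ we have $\psi(y)-\psi(\tilde y)=\Lambda(y-\tilde y)$ on $J_k$. Inserting \eqref{est1} and \eqref{dy} in \eqref{minus} gives
\[
Y^-_{k+N}-\tilde Y^-_{k+N}=e^{-\tau'}(Y_{k+N-1}-\tilde Y_{k+N-1})
+\Lambda e^{-\tau'/2}B_k(Y_k-\tilde Y_k)+O(\delta_1d_Y)E(t_k).
\]
Now $|1-e^{-\tau'/2}B_k|\le0.15$ and $E(t_{k+N})\le5E(t_k)$. So the left side of \eqref{est2} is at most $(0.15+10/\Lambda+C\delta_1)d_YE(t_k)$. Since $\Lambda\ge100$, this proves \eqref{est2}.

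\medskip\noindent
\emph{Step 4: future signs have little effect on the present clock.}
By \eqref{est2} with $j=\infty$, the map $\Phi_\zeta$ is a contraction of $\mathcal Y_\zeta$ in the complete metric $d_Y$. Let $x^\zeta$ be the trajectory belonging to its fixed point.

Suppose that $\zeta$ and $\tilde\zeta$ agree for $k<j$, with $j$ finite. For the two fixed points, \eqref{est2} applies when $k<j$, while $|Y_k-\tilde Y_k|\le2\Delta<1$ for all $k$. Hence $d_Y\le\max\{d_Y/2,1/E(t_j)\}$, so $d_Y\le1/E(t_j)$. Since $E(s_j)\le4E(t_j)$, estimate \eqref{est1} gives, for small $\delta_1$,
\begin{equation}\label{future}
|z^\zeta(s_j)-z^{\tilde\zeta}(s_j)|\le4C\delta_1\le\rho/10 .
\end{equation}

\medskip\noindent
\emph{Step 5: the choice of signs.}
Suppose that $\zeta_0,\dots,\zeta_{j-1}$ have been chosen. Continue them by the constant $1+i$ to a sequence $\tilde\zeta$. Choose the real and imaginary parts of $\zeta_j$ opposite in sign to those of $z^{\tilde\zeta}(s_j)-z^*(s_j)$, breaking ties arbitrarily. This defines $\zeta$ recursively. Let $x=x^\zeta$ and $p=z-z^*$. By \eqref{future}, any real coordinate of $p(s_j)$ of modulus greater than $\rho/10$ is opposite in sign to the same coordinate of $\zeta_j$.

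For $t\geq-\eta$ the error satisfies
\[
\dot p(t)=-p(t)+2(\hat z-z^*)(t-\theta)+\rho\,b(\hat z(t-\theta))c(y(t-\theta))+p_0(t),
\]
where $|p_0|\le\delta_1+\pi/\theta\le\rho$ for large $\theta$. The delayed terms vanish before $s_0$, so $|p|\le\rho$ up to that time.

Suppose that both coordinates of $p(s_j)$ have modulus at most $2\rho$. Over $[s_j,s_{j+1}]$ the term containing $c$ contributes $\rho B_j\zeta_j$, monotonically in each coordinate. As long as $|p|\le10\rho$, the other terms contribute at most $31\rho\tau'\le0.31\rho$. Each coordinate therefore has modulus at most $3.41\rho$, and $|p|<5\rho$ on the whole interval. A coordinate that starts with modulus at most $\rho/10$ ends with modulus at most $1.51\rho$. Any other coordinate is pushed in the direction of zero and ends with modulus at most $1.41\rho$. By induction, $|p|<5\rho$ at all times. In particular $\hat z=z$.

The last possible jump of $x$ is at $t_{N-1}-\eta<\theta$. So $t\mapsto x(t+2\theta)$, $t\geq-\theta$, is a solution of \eqref{core} with a continuous initial function, and it satisfies the stated bounds. The triple of $\sigma_k$ belongs to $R$ for $0\le k<(r+1)N$, and no other $J_k$ meets $[\theta,(r+1)\theta]$. The last assertion now follows from \eqref{window}. \qed

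\subsection{Proof of Theorem \ref{t-tiles}}

\emph{Construction of $g$.}
Take $A,R$ from Lemma~\ref{l-words} and $\ve$ from Proposition~\ref{p-read}. Let $h_0(z,y)=S(5-|z|^2)h(z,y)$, and let $H$ be a bound for $|h_0|$ valid for all $\rho\le1$. Choose positive rationals $\ve_1$ and $\rho$ with
\begin{equation}\label{eps1}
(2H+1)\ve_1\le\ve/2,\qquad \rho\norm b\norm c\le\ve/2,\qquad \rho\le\min\{\rho_0,\ve_1/100\}.
\end{equation}
Choose splines $d_1,d_2$ with values in $[0,1]$ as follows. We require $d_1(s)=0$ for $|s-1|\le\ve_1/2$ and $d_1(s)=1$ for $|s-1|\ge\ve_1$. We require $d_2=0$ on $D^2$ and $d_2=1$ outside $D^3$. Define the \emph{defect}
\[
d(z,y,v)=d_1(|z|^2)+d_1(v)+S(b(z))\,d_2(y).
\]
For an integer $K\ge2$ to be fixed below, put
\begin{align*}
g^0(x)&=S(8w-1)\Bigl(h_0(z,y),\ 1,\ 1-K\bigl[S(3-4w)+d(z,y,v)\bigr]\Bigr),\\
g(x)&=S(R_0^2+1-|x|^2)\,g^0(x),
\end{align*}
where $R_0\ge\max\{R_1,\bk\norm{g^0}+1\}$ is an integer. Then $g\in\Sc$ is $C^1$ and compactly supported, and $g=0$ where $w\le1/8$. Its last component $g_w$ satisfies $g_w\le1$ everywhere, and $g_w\le0$ where $w\le1/2$.

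\medskip\noindent
\emph{Choice of $K$.}
Consider \eqref{sys} with the map $\kappa g$, where $\kappa\in[0,\bk]$ and $\norm u\le\ve_1$. Put $P=\bk+1$ and $\alpha=\log(3P)$. From some time on, the following hold:
\begin{itemize}
\item $|x|\le R_0$, so that $g(x)=g^0(x)$;
\item $w\le P$ and $\dot w\le P-w$;
\item $(z,y,v)$ has norm at most $\bk(H+1)+1$, and speed at most twice that number.
\end{itemize}
We consider only such times. The last bounds do not involve $K$. So we can compute $\nu\in(0,1/(4P)]$, independent of $K$, such that $d$ changes by at most $1/2$ in time $\nu$.

Suppose that $\kappa\ge2/5$, and that throughout $[t-\nu,t]$ we have $w\ge1/4$ and either $w\le1/2$ or $d\ge1/2$. Then $\kappa g_w\le-(K-2)/5$ on this interval, so
\[
w(t+\theta)\le P+1-\frac{K-2}{5}\,(1-e^{-\nu}).
\]
Fix $K$ so large that the right side is at most $-Pe^{\alpha+1}$. Since $\dot w\le P-w$, under these suppositions we obtain
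\begin{equation}\label{kick}
w\le0\quad\text{on }[t+\theta,\ t+\theta+\alpha+1].
\end{equation}

\medskip\noindent
\emph{Proof of (a).}
Assume that $\Tc$ has no periodic tiling. We claim that $w\le1/2$ eventually along each solution just considered. Suppose not. Then $\kappa\ge2/5$, since $\limsup w\le\kappa+\ve_1$.

Call an interval $[T_1,T_2]$, possibly a single point, \emph{dead} if $w\le1/2$ on it and $w(T_2)\le1/4$. Given a dead interval, let $T_3$ be the first time after $T_2$ at which $w=1/2$. Since $\dot w\le P$ where $w\ge0$, we have $1/4\le w\le1/2$ on $[T_3-\nu,T_3]$. So \eqref{kick} holds with $t=T_3$. Also $g_w\le0$ on $[T_1,T_3]$, so
\[
w(t)\le Pe^{-\alpha}+\ve_1<1/2\qquad\text{for }T_1+\theta+\alpha\le t\le T_3+\theta .
\]
Therefore $[T_1+\theta+\alpha,\ T_3+\theta+\alpha+1]$ is dead, and it is longer than $[T_1,T_2]$ by at least one. Moreover $w<1/2$ on it, so it does not contain $T_3$. This gives $T_2-T_1<\theta+\alpha$. Thus every dead interval is shorter than $\theta+\alpha$, yet produces another that is longer by at least one. Hence there is no dead interval.

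It follows that $w>1/4$ for all large $t$. By \eqref{kick} and the choice of $\nu$, we then have $d<1$ for all large $t$. This means that
\[
\bigl||z|^2-1\bigr|<\ve_1,\qquad |v-1|<\ve_1,\qquad b(z)\ge1\ \Rightarrow\ y\in D^3 .
\]
Since eventually $|\dot v+v-\kappa|\le\ve_1$, we get $|\kappa-1|\le2\ve_1$. The residuals in the two differential inequalities of Proposition~\ref{p-read} are then at most $2\ve_1H+\ve_1+\rho\norm b\norm c$, which is at most $\ve$ by \eqref{eps1}. That proposition and Lemma~\ref{l-words}(i) give a periodic tiling. This contradiction proves the claim.

By the claim, $g_w\le0$ eventually, so $\limsup w\le\ve_1<1/8$. Hence $g(x(t))=0$ eventually, and $\limsup|x|\le\norm u$. If instead $\norm u>\ve_1$, we use $\limsup|x|\le\norm u+\bk\norm g$. For (GS), let $s=\max\{\norm\xi,\norm u\}$. If $s\le1/8$, the solution of $\dot x=-x+u$ stays in the ball of radius $s$, where $g$ vanishes, so it is the solution of \eqref{sys}. Otherwise we use $\norm x\le s+\bk\norm g$. Thus $\kappa g$ is DIS with any constant $\gamma_0\ge1+\bk\norm g/\ve_1$.

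Compute such a $\gamma_0$, take $\delta_1$ from Proposition~\ref{p-write}, and fix a rational $\delta>0$ with
\[
2\gamma_0\bk\delta\le1,\qquad R_1\delta\le\delta_1 .
\]
None of these choices requires knowing whether $\Tc$ has a tiling. Let $\tilde g=g+q\in\Nc(g,\delta)$. A solution for $\kappa\tilde g$ is a solution for $\kappa g$ with input $u(t)+\kappa q(x(t-\theta))$. By causality, $X=\sup_{[-\theta,t]}|x|$ satisfies $X\le\gamma_0\max\{\norm\xi,\norm u\}+X/2$. This gives (GS) with constant $2\gamma_0$. Applying (AG) from later and later initial times gives $\limsup|x|\le\gamma_0\norm u+\frac12\limsup|x|$. So (a) holds with $\gamma=2\gamma_0$.

\medskip\noindent
\emph{Proof of (b) and (c).}
Let $\tilde g=g+q\in\Nc(g,\delta)$, and note that $R_1\le1/\delta$. The composition of $q$ with the projection onto $\{|x|\le R_1\}$ has supremum and Lipschitz constant at most $\delta_1$. Apply Proposition~\ref{p-write} to this map, with $r=\infty$ in case (b) and $r$ finite in case (c). For large $\theta$, the required $N(\theta)$-word exists by Lemma~\ref{l-words}.

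For $-\theta\le t\le(r-1)\theta$ the resulting solution satisfies $|x|\le R_1$, $|z|\le2$, $w\ge3/4$ and $d=0$. So $g(x)=(h(z,y),1,1)$ there. Hence $x$ solves the equation for $\tilde g$ up to time $r\theta$. Finally, $|x|\ge w\ge1/2$ and $\norm\xi\le R_1\le1/\delta$. \qed

\subsection{Proof of Theorem \ref{t-main}}

For each tile set let $\Nc_\Tc$ be the open set $\Nc(g,\delta)$ of Theorem~\ref{t-tiles}. It contains $g\in\Sc$ and, by Lemma~\ref{l-approx}, a member of $\Hc$. Run the criterion in parallel on all the descriptions enumerated by that lemma. If $\Tc$ has a periodic tiling, none is accepted, by Theorem~\ref{t-tiles}(b).

Suppose that one were accepted whenever $\Tc$ has no periodic tiling. Running a search for a periodic tiling alongside would then decide periodic tileability, contrary to \cite{GK}. So there is a tile set without periodic tilings for which no member of $\Nc_\Tc$ is accepted. By Theorem~\ref{t-tiles}(a), this set $\Nc_\Tc$ has the required properties. \qed

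\section{A Remark on ISS Uniformly in the Delay}

It is asked in \cite{TWJ} whether GS and AG together imply ISS for a given time-delay system. We do not address that question here. We consider its analogue for the whole family of delays, where the natural ISS estimate is
\begin{equation}\label{uiss}
|x(t)|\le Ce^{-\alpha t/(1+\theta)}\norm\xi+C\norm u ,
\end{equation}
with $C,\alpha>0$ independent of $\theta$. This stronger property has an exact small-gain characterization. For bounded continuous $\phi:\R\to\R^n$ put
\[
(G\phi)(t)=\int_{-\infty}^te^{s-t}g(\phi(s))\,ds,\qquad
\Gamma_r=\sup_{\phi\ne0}\frac{\norm{G^r\phi}}{\norm\phi}.
\]
So $\Gamma_r$ is the gain of $r$ copies of the open loop in series. Testing an iterate is analogous to the finite-step conditions of \cite{NGGRW}.

\begin{theorem}\label{t-gap}
Let $g\in\Lc_n$ and $L=\max\{1,\Lip g\}$.
\begin{itemize}
\item[(i)] If $\Gamma_r<1$ for some $r\geq 1$, then \eqref{uiss} holds.
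\item[(ii)] Otherwise, for every $\theta$ and every integer $r\geq 1$ with $5(2L)^r\le e^{\theta/2}$, some solution with $u=0$ satisfies $|x(r\theta)|>\norm\xi/2$.
\end{itemize}
Thus \eqref{uiss} holds if and only if some $\Gamma_r<1$. As $\theta\to\infty$, the time after which all unforced solutions satisfy $|x(t)|\le\norm\xi/2$ is either $O(\theta)$ or at least of order $\theta^2$.
\end{theorem}

\begin{proof}
(i) In this proof $C$ depends only on $L$, $r$ and $\Gamma_r$. With $|\phi|_t=\sup_{s\le t}e^{(s-t)/2}|\phi(s)|$, direct integration gives
\begin{equation}\label{fade}
|G\phi-G\tilde\phi|_t\le2L\,|\phi-\tilde\phi|_t .
\end{equation}
Extend $x$ to the left of $-\theta$ as a constant, and put $f(t)=x(t)-(Gx)(t-\theta)$. Then $|f|\le2L\norm\xi$ for $t\le0$, and $\dot f=-f+u$ for $t\ge0$. Hence $|f|_t\le2Le^{-t^+/2}\norm\xi+\norm u$, where $t^+=\max\{t,0\}$. Since $G$ commutes with shifts, telescoping with \eqref{fade} gives
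\begin{equation}\label{tele}
|x(t)-(G^rx)(t-r\theta)|\le C\bigl(e^{-(t-r\theta)^+/2}\norm\xi+\norm u\bigr).
\end{equation}
By causality, $|(G^rx)(t)|\le\Gamma_r\sup_{s\le t}|x(s)|$. Together with \eqref{tele} this yields $\norm x\le C(\norm\xi+\norm u)$.

For $T>0$, compare $x$ with the continuous function that equals $x$ on $[t-T,t]$ and is constant on either side. By \eqref{fade},
\[
|(G^rx)(t)|\le\Gamma_r\sup_{[t-T,t]}|x|+2(2L)^re^{-T/2}\norm x .
\]
So the numbers $X_j=\sup\{|x(t)|:t\ge j(r\theta+T)\}$ satisfy
\[
X_{j+1}\le\Gamma_rX_j+C\bigl(e^{-T/2}\norm\xi+\norm u\bigr).
\]
We can therefore choose $T$ and $j$, independently of $\theta$, so that $X_j\le\frac12\norm\xi+C\norm u$. Restarting at the multiples of $j(r\theta+T)+\theta$ gives \eqref{uiss}.

(ii) Since $\Gamma_r\ge1$, there is $\phi$ with $|(G^r\phi)(0)|>0.9\norm\phi$. Let $\xi$ be its restriction to $[-\theta,0]$. On that interval put $x_j(s)=x(j\theta+s)$ and $\phi_j=G^j\phi$. Both functions are bounded by $L^j\norm\phi$, and
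\[
\dot x_j=-x_j+g(x_{j-1}),\qquad \dot\phi_j=-\phi_j+g(\phi_{j-1}).
\]
Hence $E_j=\sup_{-\theta\le s\le0}e^{(s+\theta)/2}|x_j(s)-\phi_j(s)|$ satisfies $E_0=0$ and $E_j\le2L^j\norm\phi+2LE_{j-1}$. So $E_r\le2(2L)^r\norm\phi$, and
\[
|x(r\theta)|>0.9\norm\phi-2(2L)^re^{-\theta/2}\norm\phi\ge\tfrac12\norm\xi .\qedhere
\]
\end{proof}

\begin{corollary}
There is a nonempty open subset of $\Lc_5$ on which every map is DIS, but \eqref{uiss} fails and $\Gamma_r\ge1$ for every $r$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{t-tiles} to a tile set that has tilings but no periodic one. Part (a) gives the DIS property, and part (c) with large $r$ contradicts \eqref{uiss}. The last assertion follows from Theorem~\ref{t-gap}(i).
\end{proof}

\section{Conclusion}

For networks of the form \eqref{sys}, iterated small-gain conditions capture exactly the systems that satisfy the delay-uniform ISS estimate \eqref{uiss}. In dimension five, the GS and AG properties with delay-independent gains hold on a strictly larger set. No algorithmic criterion approximates that set, even densely and even up to a fixed factor in the gain. The results concern constant delays. We do not know the least dimension in which Theorem~\ref{t-main} holds, and in particular whether it holds for scalar equations of the form \eqref{sys}.

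\section{Appendix A}

\emph{Proof of Lemma~\ref{l-approx}.}
For a semialgebraic description, membership in $\Lc_5$ and the inequalities \eqref{nbhd} are first-order statements about the real field. They are decidable by Tarski's theorem \cite{Tarski}.

For $\tilde g$ of the form \eqref{tanh}, the difference $q=\tilde g-g$ is bounded by a computable constant, and $Dq$ is continuous and computable. The second quantity in \eqref{nbhd} is the maximum of the operator norm of $Dq$ over a ball, so it is computable to any precision. For the first, the region $|x|\ge s_0$ contributes at most $\norm q/s_0$. The remaining region contributes the maximum of
\[
\Bigl|\int_0^1Dq(tse)\,e\,dt\Bigr|\qquad\text{over }0\le s\le s_0,\ |e|=1 .
\]
So this quantity is computable too, and the strict inequalities \eqref{nbhd} can be confirmed whenever they hold. This gives the enumeration. The same formulas show that both quantities depend continuously on real parameters $(U,V,\mu)$. It therefore suffices to find a map \eqref{tanh} with \emph{real} parameters such that $\Lip(\tilde g-g)<\delta$.

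We use a theorem of van Nuland \cite[Theorem 2.1]{vN}: every continuous function on $\R^n$ that vanishes at infinity is a uniform limit, on all of $\R^n$, of finite linear combinations of functions $\tanh(a\cdot x+a_0)$. Call a map whose components are such combinations a \emph{ridge sum}.

Choose a smooth, compactly supported probability density $\varphi$ with $\norm{D(g*\varphi)-Dg}<\delta/3$. Choose a ridge sum $f$ so close to $g$ uniformly that
\[
\norm{D(f*\varphi)-D(g*\varphi)}\le\norm{f-g}\int|\nabla\varphi|<\delta/3 .
\]
Since $Df$ is uniformly continuous, some finite convex combination $f_1$ of translates of $f$ satisfies $\norm{Df_1-D(f*\varphi)}<\delta/3$. This $f_1$ is again a ridge sum. The map $\tilde g=f_1-f_1(0)$ has the form \eqref{tanh} and satisfies $\Lip(\tilde g-g)<\delta$. \qed

\end{document}
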